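# A Short Convergence Proof for Convex Federated Learning With Edge Server Collaborative Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiang et al. bound the final loss of a federated learning (FL) scheme in which an edge server continues training the aggregated model on auxiliary data. This paper gives a shorter, self-contained proof of their bound with the same constants. The setting is theirs: full-gradient updates on a fixed set of devices, convex, smooth and Lipschitz losses, and bounded gradient divergence. The bound involves a distance constant and a loss-gap constant, both measured along a centralized reference sequence, and applies when its denominator is positive. First, nonexpansiveness of the gradient step controls devices and server by the same one-line induction. Second, a single tangent inequality, valid whether the loss rises or falls, is summed over the whole run. Under these assumptions, the proof also replaces the exponential drift term by one that is quadratic in the device epochs and linear in the server epochs.**

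***Index Terms*—Convergence analysis, edge server collaborative training, federated learning, nonexpansive maps.**

## I. Introduction

In federated learning (FL), devices train on their own data and a server periodically averages their models [1]. When the local datasets differ, the average drifts away from the model that centralized training would produce. To reduce this drift in mobile edge computing, Xiang et al. [2] propose edge server collaborative training (ES co-training). In each round the devices perform $e_1$ epochs, their models are averaged, and the edge server performs $e_2$ further epochs on an auxiliary dataset.

The main theorem of [2] concerns convex, $L$-Lipschitz, $\beta$-smooth losses with bounded gradient divergence, trained by full-gradient steps of size $\eta\le1/\beta$. With $e=e_1+e_2$, it bounds the loss after $T$ iterations by

$$F(\boldsymbol w(T))-F(\boldsymbol w^*)\le\frac{1}{T\left(\nu\eta\left(1-\frac{\beta\eta}{2}\right)-\frac{L\rho(e)}{e\mu^2}\right)}.\tag{1}$$

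Here $\rho(e)$ bounds the drift in one round. Along a centralized reference sequence, $\nu^{-1/2}$ bounds the distance to $\boldsymbol w^*$ from above and $\mu$ bounds the loss gap from below. The denominator must be positive.

The existing argument inserts a new drift lemma into the analysis of Wang et al. [3], [4]. That analysis solves an exponential recurrence for the drift. It then treats separately the progress inside a round, the jumps between rounds, and the final model. This paper removes the recurrence and merges the three estimates into one. Under the assumptions just listed, the contributions are as follows.

1) One induction, applied to both devices and server, gives a polynomial drift bound that never exceeds $\rho(e)$.
2) The reference sequence is viewed as a single run of inexact gradient descent. One inequality then covers all of its steps, including the resets.
3) Together these prove (1) without using any result of [2]–[4]. The proof allows $\eta<2/\beta$ and needs no lower bound on the final loss gap.

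Section II reviews earlier work, and Section III describes the training process. Section IV contains the proof. Section V compares it with the existing argument and discusses the hypotheses, and Section VI concludes.

## II. Related Work

The closest work is the analysis of FL under bounded gradient divergence. In [3] and [4], Wang et al. introduce the centralized sequence that is reset in every round and prove the analogue of (1) without server training. Three ideas used here come from their proof: that sequence, the cancellation of the device gradients under averaging, and charging each reset to the reciprocal loss gap through $L/\mu^2$. In [2], Xiang et al. add the server epochs. In [5], Lucchetti and Völp use the same cancellation to obtain an exponential one-round drift bound without convexity.

Other analyses give guarantees of a different form. In [6], Khaled et al. bound the loss of a time-averaged iterate of local gradient descent, using heterogeneity at the optimum only. In [7], Woodworth et al. bound the loss of an averaged iterate of local SGD under uniformly bounded heterogeneity. In [8], Mai et al. analyze FL with server learning under smoothness assumptions. These results do not state the last-iterate bound (1).

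The tools used below are classical. Co-coercivity and the telescoping of reciprocal gaps for exact gradient descent appear in Nesterov's book [9, Sec. 2.1]. In [10], Hardt et al. use nonexpansiveness to make perturbations of gradient methods accumulate additively, and the same property is used in FL, for example in [11]. Treating a virtual sequence as a perturbed gradient method is also familiar [12], and inexact gradient methods are studied in [13], [14]. The contribution here is the arrangement of these tools into a short proof of (1).

## III. System Model and Preliminaries

### A. System Model

As in [2], consider one edge server and a fixed set of $m$ devices, where one epoch is one full-gradient step. Device $i$ has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$ and a weight $p_i\ge0$, with $\sum_ip_i=1$. The objective $F=\sum_ip_iF_i$ has a minimizer $\boldsymbol w^*$. The auxiliary dataset has a differentiable loss $F_s$. Define the gradient steps

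$$P\boldsymbol x=\boldsymbol x-\eta\nabla F(\boldsymbol x),\qquad P_i\boldsymbol x=\boldsymbol x-\eta\nabla F_i(\boldsymbol x),\qquad P_s\boldsymbol x=\boldsymbol x-\eta\nabla F_s(\boldsymbol x).\tag{2}$$

Powers denote repeated application. Training consists of $R\ge1$ rounds of $e=e_1+e_2\ge1$ epochs, so $T=Re$. The aggregate after $n$ device epochs and the round update are

$$A_n\boldsymbol x=\sum_ip_iP_i^{\,n}\boldsymbol x,\qquad \boldsymbol w((k+1)e)=P_s^{\,e_2}A_{e_1}\boldsymbol w(ke).\tag{3}$$

For $0\le t\le T$, the centralized reference sequence is

$$\boldsymbol w^c(t)=\begin{cases}\boldsymbol w(t),&\text{if } e \text{ divides } t,\\ P\boldsymbol w^c(t-1),&\text{otherwise.}\end{cases}\tag{4}$$

In particular, $\boldsymbol w^c(T)=\boldsymbol w(T)$.

### B. Preliminaries

A differentiable function $G$ is *$\beta$-smooth* if, for all $\boldsymbol x,\boldsymbol y$,

$$G(\boldsymbol y)\le G(\boldsymbol x)+\langle\nabla G(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\tfrac\beta2\|\boldsymbol y-\boldsymbol x\|^2.$$

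The following textbook fact [9] is proved for completeness.

*Lemma 1:* Let $G$ be convex and $\beta$-smooth. Then $\nabla G$ is $\beta$-Lipschitz. For $0<\eta\le2/\beta$, the map $\boldsymbol x\mapsto\boldsymbol x-\eta\nabla G(\boldsymbol x)$ is nonexpansive, that is, $1$-Lipschitz.

*Proof:* Put $\boldsymbol g=\nabla G(\boldsymbol x)-\nabla G(\boldsymbol y)$. Bound $G(\boldsymbol x-\boldsymbol g/\beta)$ from below by convexity at $\boldsymbol y$ and from above by smoothness at $\boldsymbol x$. This gives

$$G(\boldsymbol x)-G(\boldsymbol y)-\langle\nabla G(\boldsymbol y),\boldsymbol x-\boldsymbol y\rangle\ge\|\boldsymbol g\|^2/(2\beta).$$

Adding the same inequality with $\boldsymbol x$ and $\boldsymbol y$ exchanged yields $\|\boldsymbol g\|^2\le\beta\langle\boldsymbol g,\boldsymbol x-\boldsymbol y\rangle$. Hence $\|\boldsymbol g\|\le\beta\|\boldsymbol x-\boldsymbol y\|$ and

$$\|\boldsymbol x-\boldsymbol y-\eta\boldsymbol g\|^2\le\|\boldsymbol x-\boldsymbol y\|^2-\eta(2/\beta-\eta)\|\boldsymbol g\|^2.\qquad\square$$

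## IV. Convergence of ES Co-Training

Throughout this section, $0<\eta\le2/\beta$ and the following assumptions hold. The objective $F$ inherits all three.

*Assumption 1:* Every $F_i$ is convex.

*Assumption 2:* Every $F_i$ is $L$-Lipschitz.

*Assumption 3:* Every $F_i$ is $\beta$-smooth.

*Definition 1 (Gradient Divergence):* The finite constants $\delta_i$ and $\delta^{(s)}$ satisfy, for all $\boldsymbol x$,

$$\|\nabla F_i(\boldsymbol x)-\nabla F(\boldsymbol x)\|\le\delta_i,\qquad\|\nabla F_s(\boldsymbol x)-\nabla F(\boldsymbol x)\|\le\delta^{(s)},\tag{5}$$

and $\delta=\sum_ip_i\delta_i$.

The drift term of [2] is

$$\rho(e)=h(e_1)-h^{(s)}(e_1)+h^{(s)}(e)+\eta\delta^{(s)}e_2,\tag{6}$$

where

$$h(n)=\frac\delta\beta\big((1+\eta\beta)^n-1\big)-\eta\delta n=\frac\delta\beta\sum_{l\ge2}\binom nl(\eta\beta)^l\tag{7}$$

and $h^{(s)}$ is the same function with $\delta^{(s)}$ in place of $\delta$.

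### A. Drift in One Round

*Lemma 2:* For every $\boldsymbol x$,

$$\|P_s^{\,e_2}A_{e_1}\boldsymbol x-P^e\boldsymbol x\|\le\sigma\triangleq\binom{e_1}{2}\eta^2\beta\delta+e_2\eta\delta^{(s)}.\tag{8}$$

*Proof:* Let $(Q,\delta_Q)$ be $(P_i,\delta_i)$ or $(P_s,\delta^{(s)})$. By (5) and the nonexpansiveness of $P$, we have $\|Q\boldsymbol x-P\boldsymbol y\|\le\eta\delta_Q+\|\boldsymbol x-\boldsymbol y\|$. Iterating,

$$\|Q^j\boldsymbol x-P^j\boldsymbol y\|\le j\eta\delta_Q+\|\boldsymbol x-\boldsymbol y\|.\tag{9}$$

Now write out $n$ gradient steps and use $\nabla F=\sum_ip_i\nabla F_i$. Since each $\nabla F_i$ is $\beta$-Lipschitz, (9) with $\boldsymbol y=\boldsymbol x$ gives

$$\|A_n\boldsymbol x-P^n\boldsymbol x\|=\eta\Big\|\sum_{j<n}\sum_ip_i\big(\nabla F_i(P_i^{\,j}\boldsymbol x)-\nabla F_i(P^j\boldsymbol x)\big)\Big\|\le\eta\beta\sum_{j<n}j\eta\delta=\binom n2\eta^2\beta\delta.\tag{10}$$

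Finally, apply (9) with $Q=P_s$ and $j=e_2$ to the points $A_{e_1}\boldsymbol x$ and $P^{e_1}\boldsymbol x$. $\square$

### B. One Inequality for All Steps

Write $a=\eta(1-\beta\eta/2)\ge0$. Smoothness gives

$$F(P\boldsymbol x)\le F(\boldsymbol x)-a\|\nabla F(\boldsymbol x)\|^2.\tag{11}$$

*Lemma 3:* Let $\boldsymbol z(0),\dots,\boldsymbol z(T)$ be any points, and put $\theta_t=F(\boldsymbol z(t))-F(\boldsymbol w^*)$ and $\xi_t=\|\boldsymbol z(t+1)-P\boldsymbol z(t)\|$. Suppose that $\nu,\mu>0$ satisfy

$$\nu\|\boldsymbol z(t)-\boldsymbol w^*\|^2\le1\quad\text{and}\quad\theta_t\ge\mu\qquad(0\le t<T).\tag{12}$$

Then

$$\theta_T\Big(Ta\nu-\frac L{\mu^2}\sum_{t<T}\xi_t\Big)\le1.$$

*Proof:* We may assume $\theta_T>0$. For $t<T$, convexity gives $\theta_t\le\|\nabla F(\boldsymbol z(t))\|\,\|\boldsymbol z(t)-\boldsymbol w^*\|$, so $\|\nabla F(\boldsymbol z(t))\|^2\ge\nu\theta_t^2$. By (11) and the Lipschitz property,

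$$\theta_{t+1}\le\theta_t-a\nu\theta_t^2+L\xi_t.$$

The function $1/u$ lies above its tangents on $u>0$. Therefore

$$\frac1{\theta_{t+1}}-\frac1{\theta_t}\ge\frac{\theta_t-\theta_{t+1}}{\theta_t^2}\ge a\nu-\frac{L\xi_t}{\mu^2}.\tag{13}$$

Sum over $t<T$ and discard $1/\theta_0>0$. $\square$

### C. The Convergence Bound

*Theorem 1:* Let Assumptions 1–3 and (5) hold, and let $0<\eta\le2/\beta$. Let $\nu,\mu>0$ satisfy (12) for $\boldsymbol z=\boldsymbol w^c$. Then, for every $r\ge\sigma$ that makes the denominator positive, the process (3) satisfies

$$F(\boldsymbol w(T))-F(\boldsymbol w^*)\le\frac{1}{T\left(\nu\eta\left(1-\frac{\beta\eta}{2}\right)-\frac{Lr}{e\mu^2}\right)}.\tag{14}$$

Moreover, $\rho(e)\ge\sigma$, so (1) holds whenever its denominator is positive.

*Proof:* Apply Lemma 3 to $\boldsymbol w^c$. By (4), $\xi_t=0$ except at the $R$ resets, where $\xi_t\le\sigma$ by Lemma 2. Thus $\sum_t\xi_t\le Tr/e$, which gives (14). The binomial expansion in (7) shows that $h(e_1)\ge\binom{e_1}2\eta^2\beta\delta$ and that $h^{(s)}$ is nondecreasing. Hence $\rho(e)\ge\sigma$. $\square$

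## V. Comparison and Discussion

### A. Comparison of Statements

Theorem 1 contains [2, Theorem 1], some of whose hypotheses are stated in the surrounding text or inherited from [3], [4].

1) *The constants $\nu$ and $\mu$.* Condition (12) along $\boldsymbol w^c$ is the meaning given to them in [2, Eq. (28)]. In [4, Lemma 2], the distance condition is imposed at the start of each centralized run and the gap condition at its end. These imply (12), because $P$ is nonexpansive, fixes $\boldsymbol w^*$, and does not increase $F$. The further condition $F(\boldsymbol w(T))-F(\boldsymbol w^*)\ge\mu$ of [4] is not needed.
2) *The denominator.* Its positivity is explicit in [4] and implicit in [2]. Without it, the right side of (1) is negative or undefined.
3) *Notation.* Definition 1 and (7) follow [4], and the smoothness constant printed as $L$ in [2, Assumption 3] is read as $\beta$. In [2], $h(n)$ is printed as $\frac\delta\beta(1+\eta\beta)^n-\frac{\delta\eta}n$. For $n\ge1$ this expression is nondecreasing and at least (7). The printed version of $\rho(e)$ is therefore also at least $\sigma$, and (14) covers it.

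The choice $r=\sigma$ can be much stronger than $r=\rho(e)$. For $\eta\beta=1$ and $e_1=e_2=10$,

$$\beta\rho(e)=1013\,\delta+1047552\,\delta^{(s)},\qquad\beta\sigma=45\,\delta+10\,\delta^{(s)}.$$

### B. Comparison of Proofs

Table I compares Section IV with the route described in [2], which is the only earlier proof of (1) known to me. The online supplement of [2], which proves its Lemma 4, was not available to me. The table therefore relies on the main text of [2] and on [4].

**TABLE I. Steps in the Two Proofs**

| Task | Route of [2] and [4] | This paper |
|---|---|---|
| Device drift | Recurrence with factor $1+\eta\beta$, solved in closed form | Additive bound (9) |
| Aggregation | Geometric sum | $0+1+\dots+(e_1-1)$ |
| Server epochs | A separate lemma | (9) again |
| Progress inside a round | Monotonicity lemmas and a reciprocal estimate | (13) |
| Jumps between rounds | Regrouped sum and a second reciprocal estimate | (13) again |
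| Final model | Separate estimate with an extra hypothesis | (13) again |

The last three rows merge because the tangent inequality does not depend on the sign of $\theta_t-\theta_{t+1}$. A reset that raises the loss is handled in the same way as a gradient step that lowers it.

### C. Variants of the Hypotheses

The following remarks are not needed for Theorem 1.

*1) Constants Measured Along the Actual Iterates:* The notation table of [2] describes $\mu$ in terms of $\boldsymbol w(t)$. Bound (1) also holds if both conditions in (12) are imposed on the actual iterates instead of $\boldsymbol w^c$. In a round starting from $\boldsymbol x$, these are the averages $A_j\boldsymbol x$ followed by the server's iterates. By (9) and (10), device step $j$ has error

$$\|A_{j+1}\boldsymbol x-PA_j\boldsymbol x\|\le\eta\beta\sum_ip_i\|P_i^{\,j}\boldsymbol x-A_j\boldsymbol x\|\le j\eta^2\beta\delta+\binom j2\eta^3\beta^2\delta.$$

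Summing over $j<e_1$ gives the terms $l=2,3$ of $h(e_1)$ in (7). Each server step has error at most $\eta\delta^{(s)}$. The errors of one round thus total at most $\rho(e)$, and Lemma 3 applies.

*2) Server Epochs First:* Theorem 1 also holds for the round map $A_{e_1}P_s^{\,e_2}$. With $\boldsymbol y=P_s^{\,e_2}\boldsymbol x$, nonexpansiveness, (9) and (10) give

$$\|A_{e_1}\boldsymbol y-P^e\boldsymbol x\|\le\|A_{e_1}\boldsymbol y-P^{e_1}\boldsymbol y\|+\|\boldsymbol y-P^{e_2}\boldsymbol x\|\le\sigma.$$

The rest of the proof is unchanged.

## VI. Conclusion

This paper has proved the ES co-training bound of Xiang et al. from one additive drift estimate and one telescoping inequality. The proof keeps their setting of full-gradient updates, convex, smooth and Lipschitz losses, and bounded gradient divergence. It also keeps their trajectory-dependent constants $\nu$ and $\mu$ and the requirement of a positive denominator. Within that setting, it replaces the exponential drift term by a polynomial one and admits every step size below $2/\beta$.
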